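# Pure Noise as a Random Code: What Penalized Classification Selects in Gaussian Mixtures with Local Feature Relevance

Claude

*Autonomous unpublished manuscript*

In Gaussian mixtures with local feature relevance, the sum over activation profiles is replaced by a maximum, and features are selected by penalizing the resulting criterion. We ask whether features independent of everything else can improve this criterion. They can, because a full covariance matrix can turn them into a random code for the activation profile. For regular mixtures on $J$ features, the criterion falls short of the expected log-likelihood by an amount of order $J$ as long as $O(J)$ noise features are appended. With polynomially many, the smallest shortfall is $(\tfrac12+o(1))\log J$, and no number of noise features does better. Consequently, when $J$ is large, noise features are plentiful and the regularization floors are small, the global maximizer selects almost only noise as the sample size grows, although the model is correctly specified. The same maximizer estimates the true activation rates with arbitrarily small average error. For short-range correlations, linearly many noise features and floors independent of $J$ suffice for both conclusions.

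**Keywords:** Gaussian Mixture Models, Local Feature Relevance, Classification Likelihood, Selection Consistency, Random Coding.

## 1 Introduction

Toussile and Fotso (2026) proposed a mixture in which each cell of an observation follows either a full-covariance cluster distribution or a common background. They fit it by classifying the cells, in the manner of Celeux and Govaert (1992), and select features with a BIC-type penalty. They show that the penalty rejects an uncorrelated copy of the background, and leave selection consistency open.

Earlier theory on hard classification follows two lines. The first studies global optimizers. Their bias has been known since Bryant and Williamson (1978), and Serov et al. (2026) quantify it for isotropic mixtures. Marbac and Sedki (2017) give a consistency result for variable selection with hard labels under conditional independence. Raymaekers and Rousseeuw (2024) prove that a cellwise hard estimator converges to its population optimum, with the correct location. The second line shows that hard-assignment *iterations* can reproduce their initialization when noise dominates (Balanov et al., 2024; Lederman et al., 2026). To our knowledge, neither asks whether independent noise can raise the population optimum itself.

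In this paper, we show that it can, and we determine by how much. Hard classification loses likelihood because many profiles explain an observation about equally well and only one is counted. Rarely active noise features can act as parity checks that concentrate the weight on a few profiles. This reduces the loss from order $J$ to $\frac12\log J$, and we prove that both rates are sharp. The gain accrues on every observation, so no penalty of order $o(n)$ offsets it. In particular, selection consistency fails.

The mechanism has antecedents in information theory. The loss is the one refunded by bits-back coding (Hinton and van Camp, 1993). Independent randomness makes a random choice deterministic at logarithmic cost in the Poisson functional representation of Li and El Gamal (2018); see also Song et al. (2016). Those constructions may use any codebook. Here the code must be a Gaussian covariance matrix with independent activations, and the lower bounds must hold for every such matrix.

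Section 2 defines the classification gap, Section 3 bounds it, and Section 4 draws the consequences for estimation. Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2 The Model and Its Classification Gap

### 2.1 Notation

We identify an activation profile with its set $S$ of active coordinates. We write $[J]=\{1,\dots,J\}$, and $\varphi$ for the standard Gaussian density in any dimension. Unless stated otherwise, constants $c,C>0$ depend only on the number $\kappa$ below and may change from line to line.

### 2.2 Generative Model with Appended Noise Features

The background is known and standardized. A *cluster law* $Q$ with parameter $(\gamma,\mu,\Sigma)$ draws three independent objects: a parent vector $x\sim\mathcal N(\mu,\Sigma)$, a background vector $w\sim\mathcal N(0,I)$, and a set $S$ containing each $j$ independently with probability $\gamma_j$. It emits
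$$y_j=x_j\quad(j\in S),\qquad y_j=w_j\quad(j\notin S).$$
We write $q(y,S)$ and $q(y)$ for its joint and marginal densities. A parameter $\theta$ consists of $K$ cluster laws $Q_k$ and weights $\omega_k$. A feature is *selected* if $\gamma_{k,j}>0$ for some $k$.

**Assumption 2.1 (Regular Mixture).** *The true parameter on $J$ features, with supports $\mathcal A_k=\{j:\gamma^\star_{k,j}>0\}$, satisfies the following for some $\kappa\ge2$ and all $k$.*

1. *$|\mu^\star_{k,j}|\le\kappa$, $\ \kappa^{-1}I\preceq\Sigma_k^\star\preceq\kappa I$, and $\gamma^\star_{k,j}\in\{0\}\cup[1/\kappa,1-1/\kappa]$.*
2. *$\omega^\star_k\ge1/\kappa$, $\ |\mathcal A_k|\ge J/\kappa$, and $|\mu^\star_{k,j}|+|\Sigma^\star_{k,jj}-1|\ge1/\kappa$ for $j\in\mathcal A_k$.*

The mixture has *short range* if also $|\Sigma^\star_{k,jl}|\le\kappa e^{-|j-l|/\kappa}$. This covers independent features, and the autoregressive design of Toussile and Fotso with proportionally larger supports. Any fixed separation is allowed.

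We append $M$ *noise features*, which are standard Gaussian and independent of everything else. The resulting law $P^\star=\sum_k\omega_k^\star P_k$ on $\mathbb R^{J+M}$, with density $p^\star$, belongs to the model. Assumption 2.1 is in force throughout, and $K$ is known.

### 2.3 The Classification Gap

Let $\Theta(\delta,\epsilon)$ be the set of parameters on $J+M$ features with $\Sigma_k\succeq\delta I$ and rates in $\{0\}\cup[\epsilon,1-\epsilon]$. Maximizing criterion (25) of Toussile and Fotso over responsibilities and profiles gives
$$\mathcal G_n(\theta)=\sum_{i=1}^n\log h_\theta(y_i)-\frac{\log n}{2}\,\nu(\theta),\qquad h_\theta(y)=\sum_{k=1}^K\omega_k\max_Sq_k(y,S),$$
where $\nu(\theta)$ counts the active parameters.

**Definition 2.2 (Classification Gap).** *The gap of $\theta$ is $\mathcal D(\theta)=\mathbb E_{P^\star}\log(p^\star/h_\theta)$.*

The gap is nonnegative because $\int h_\theta\le1$. There are two reasons to expect noise features to be useless. The expected log-likelihood is maximal at the true parameter, which ignores them. Moreover, for one cluster with a diagonal covariance, the gap is a sum of nonnegative terms, one per feature, and the term of a noise feature vanishes when it is switched off. Neither argument covers hard classification with full covariances.

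## 3 The Gap in the Presence of Noise Features

### 3.1 A Random Code inside the Covariance Matrix

**Proposition 3.1 (Noise Features Reduce the Gap).**

*(i) If $J\ge C$ and $M\ge J^{250}$, some $\theta\in\Theta(J^{-250},J^{-250})$ satisfies*
$$\mathcal D(\theta)\le\tfrac12\log J+2\log\log J+C.$$

*(ii) Under short range, for every $\beta>0$ there is $C_\beta$, depending on $(\kappa,\beta)$, such that if $J\ge C_\beta$ and $M\ge C_\beta J$, some $\theta\in\Theta(1/C_\beta,1/C_\beta)$ satisfies $\mathcal D(\theta)\le\beta J$.*

The proof is given in Appendix A. In (i), the original features keep their true parameters. Their parent vector is written as an affine function of a latent Gaussian vector $v$, and each noise feature is declared to be a rarely active, nearly exact measurement of $v$ in a random direction. A profile then receives a large weight only if an overdetermined set of noise cells happens to agree with it. The precision is tuned so that few profiles pass this check, and their weights grow by the compensating factor.

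### 3.2 Matching Lower Bounds

**Proposition 3.2 (Limits of the Reduction).** *The following bounds hold uniformly over all $\theta$, with no floor on eigenvalues or rates.*

*(i) For every $\alpha>0$ there is $\beta>0$, depending on $(\kappa,\alpha)$, such that $\mathcal D(\theta)\ge\beta J$ whenever $J\ge1/\beta$ and $M\le J/\alpha$.*

*(ii) Uniformly in $M$, $\ \mathcal D(\theta)\ge(\frac12-o(1))\log J$ as $J\to\infty$.*

The proof is given in Appendices B and C. The true parameter has gap at most $J\log2$, so the two propositions give
$$\inf_\theta\mathcal D(\theta)\asymp J\quad\text{if }M=O(J),\qquad\quad\inf_\theta\mathcal D(\theta)=\big(\tfrac12+o(1)\big)\log J\quad\text{if }M\ge J^{250}.$$

## 4 Consequences for the Penalized Estimator

**Proposition 4.1 (False Discoveries and Accurate Rates).** *For every $\alpha\in(0,1)$ there is $C_\alpha$, depending on $(\kappa,\alpha)$, with the following property. Fix $J\ge C_\alpha$, $M$ and $\delta,\epsilon>0$ such that either*

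- *$M\ge J^{250}$ and $\delta,\epsilon\le J^{-250}$; or*
- *the mixture has short range, $M\ge C_\alpha J$ and $\delta,\epsilon\le1/C_\alpha$.*

*Let $\hat\theta_n$ maximize $\mathcal G_n$ over $\Theta(\delta,\epsilon)$ up to $o(n)$, for an i.i.d. sample from $P^\star$. Almost surely, for all large $n$:*

*(i) $\hat\theta_n$ selects more than $J/\alpha$ noise features;*

*(ii) for every true cluster $k$, some fitted cluster $l$ satisfies*
$$\frac1{|\mathcal A_k|}\sum_{j\in\mathcal A_k}|\hat\gamma_{l,j}-\gamma^\star_{k,j}|\le\alpha.$$

The proof is given in Appendix C and applies to any penalty that is uniformly $o(n)$. By (i), noise makes up a proportion at least $1-\alpha$ of the selected features, and the probability of selecting the true support tends to zero. The dimension is fixed while $n\to\infty$, so this is a property of the population criterion.

Part (ii) concerns the bias of the estimated rates, which Toussile and Fotso observed not to decrease with $n$ under weak separation. For the global maximizer with many relevant features, appending noise columns guarantees that this bias is small on average.

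## 5 Discussion and Concluding Remarks

A cellwise classification criterion rewards a feature for explaining the data, and also for making the profile less ambiguous. With full covariances, pure noise can earn the second reward, which is worth all of the classification loss except $\frac12\log J$.

**Limitations.** The results concern global maximizers. We make no claim about the local maxima reached by coordinate ascent, so there is no conflict with the low false positive rates in the simulations of Toussile and Fotso. The exponent 250 is not optimized and the constants are not explicit; in particular, we do not cover their default floors and dimensions. The background is taken as known. Proposition 4.1(ii) controls rates only, not means or covariances.

**Perspectives.** It remains to find the largest eigenvalue floor at which noise is selected, and to decide whether an efficient algorithm can reach a gap of $o(J)$.

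## A Proof of Proposition 3.1

With the true weights, the log-sum inequality bounds the gap by the weighted mean of the gaps of the individual clusters. We may therefore take $K=1$ and drop the stars. Only item 1 of Assumption 2.1 is used.

Write an observation as $(y,z)\in\mathbb R^J\times\mathbb R^M$, and let $p$ be the true density of $(y,S)$. Put
$$\pi(S)=p(y,S)/p(y),\qquad \mathcal H=-\mathbb E\log\pi(S)\in[0,J\log2].$$

### A.1 Construction and Auxiliary Lemma

Let $d=J\lceil\log J\rceil^2$. We use $M=d^{50}$ noise features and switch off the others. Set $\bar t=d-\lfloor\sum_j\gamma_j\rfloor$ and $\eta=2\bar t/M$. Define
$$\Psi(m,t)=(m-t)\log\frac{\eta^2}{\tau}-2\bar t-\frac12\sum_{i=0}^{t-1}\log\frac{m-i}{d},$$
and choose $\tau$ so that $\Psi(2\bar t,\bar t)=\mathcal H$. Then $\tau\asymp\eta^2\asymp d^{-98}$, and $\Psi$ is $C$-Lipschitz on the range $t\sim d$, $m\sim2d$.

Take a $J\times d$ matrix $B$ with $BB^\top=\Sigma$, and an $M\times d$ matrix $A$ with independent rows $a_l\sim\mathcal N(0,I/d)$. Given $A$, the fitted parent vector is
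$$(\mu+Bv,\ Av+\tau\xi),\qquad (v,\xi)\sim\mathcal N(0,I_{d+M}).$$
The original features keep their rates, and the noise features have rate $\eta$.

Let $E_S=\{v:(\mu+Bv)_S=y_S\}$. This affine space has dimension $t_S=d-|S|$. Let $v_S$ be its point of least norm, and let the columns of $U_S$ be an orthonormal basis of its direction. Given $(y,S)$, the law $\nu_S$ of $v$ is that of $v_S+U_Sg$ with $g$ standard Gaussian. For $T\subseteq[M]$, put
$$\Lambda_{S,T}=\int\prod_{l\in T}\frac{\mathcal N(z_l;a_l^\top v,\tau^2)}{\varphi(z_l)}\,\nu_S(dv),\qquad W_{S,T}=\eta^{|T|}(1-\eta)^{M-|T|}\Lambda_{S,T}.$$
Then
$$Z:=h_\theta/p^\star=\max_{S,T}\pi(S)W_{S,T}\ \ge\ 2^{-J}(1-\eta)^M\ge e^{-4d}.\tag{1}$$

Call $S$ *typical* for $y$ if each of $t_S-\bar t$, $\ |v_S|^2-|S|$ and $\log\pi(S)+\mathcal H$ is at most $\sqrt d$ in absolute value.

**Lemma A.1 (Typical Profiles).** *Under $p$, the profile is atypical with probability at most $Ce^{-c\log^2J}$.*

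*Proof.* The first quantity is handled by Hoeffding's inequality. For the second, $|v_S|^2$ is $\chi^2_{|S|}$ given $S$. Next, $\log p(y,S)$ is a function of $S$ with bounded differences, minus half of a $\chi^2_J$ variable. It remains to treat $\log p(y)$.

Each Gaussian component of $p$ has precision at most $\kappa I$. Hence $\log p$ is the difference of the convex functions $\log p+\kappa|y|^2/2$ and $\kappa|y|^2/2$. Let $f$ be either one; then $|\nabla f(y)|\le C(|y|+\sqrt J)$.

Given $S$, we use the Gaussian inequality $\|F-\mathbb EF\|_r\le C\sqrt r\,\||\nabla F|\|_r$ (Pisier, 1986). It bounds the centered $L^r$ norm of $f(y)$ by $C\sqrt{rJ}$ for $r\le J$.

The conditional mean $\bar f(s)=\mathbb Ef\big((s_jx_j+(1-s_j)w_j)_j\big)$ is convex on $[0,1]^J$, and
$$|\nabla\bar f|^2\le\sum_j\mathbb E(\partial_jf)^2\,\mathbb E(x_j-w_j)^2\le CJ.$$
A convex $L$-Lipschitz function of independent $[0,1]$-valued variables is sub-Gaussian at scale $L$ (Talagrand's inequality; see Boucheron et al., 2013). Both deviations thus exceed $c\sqrt d$ with probability at most $Ce^{-cd/J}$. □

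### A.2 Proof of Part (i)

Fix $y$ whose typical profiles have $\pi$-mass at least $1/2$. By Lemma A.1, the other $y$ have probability at most $d^{-2}$. Fix $u\in[d^{-3},1]$. The remaining randomness lies in the independent pairs $(a_l,z_l)$.

A *candidate* is a pair $(S,T)$ with $S$ typical and $0\le|T|-2t_S\le\sqrt d/\log d$. It is a *solution* if the following hold, where $c_0$ is a small universal constant.

- (a) $u\le\pi(S)W_{S,T}\le e^3u$.
- (b) Some $v\in E_S$ satisfies $|z_l-a_l^\top v|\le d\tau$ for $l\in T$, and $|(\mu+Bv)_j-y_j|>d^2\tau$ for $j\notin S$.
- (c) $\|A_T\|\le3$, and $A_O$ has least singular value at least $c_0$ for every $O\subseteq T$ with $|O|\ge3d/2$.
- (d) $\sum_{S'\text{ typical}}\pi(S')\sum_{O\subseteq T,\ 1\le|O|<3d/2}\eta^{|O|}\Lambda_{S',O}\le d^{-3}$.

These conditions involve only the pairs indexed by $T$. We estimate two moments of the number $N_0$ of solutions.

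**Step 1: Conditions (b)–(d) under the Tilted Law.** Fix a candidate, with $m=|T|$ and $t=t_S$. Let $\tilde{\mathbb P}$ be the law with density $\Lambda_{S,T}$. Under it, $A_T$ keeps its distribution and $z_T=A_Tv+\tau\xi$, where $v=v_S+U_Sg$ and $A_T,g,\xi$ are independent. We show that each of (b)–(d) fails with probability $O(1/d)$.

For (b), use this $v$: each $(Bv)_j$ with $j\notin S$ has variance at least $1/\kappa$.

For (c), the norm bound fails with probability $e^{-cd}$. Take a $c_0$-net of the unit sphere, of size at most $(3/c_0)^d$. For a net point $e$ and $|O|\ge3d/2$, we have $\tilde{\mathbb P}(|A_Oe|\le4c_0)\le(Cc_0)^{3d/2}$. A union bound over the net and the at most $2^{3d}$ sets $O$ gives $e^{-d}$ for small $c_0$.

For (d), we have $|v|^2\le1.1d$ and $\max_{l\in T}z_l^2\le6\log d$ outside an event of probability $O(1/d)$. In that case, with $r=|O|$, $t'=t_{S'}$ and $G'=A_OU_{S'}$,
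$$\Lambda_{S',O}\le d^{3r}\det(G'G'^\top+\tau^2I)^{-1/2}\le d^{3r}\prod_{i=1}^r(\Delta_i^2+\tau^2)^{-1/2}.$$
Here $\Delta_i$ is the distance of row $i$ of $G'$ from the span of the previous rows. For $i<t'$, the variables $d\Delta_i^2$ are independent $\chi^2_{t'-i+1}$, so $\mathbb E\Delta_i^{-1}\le d$. The product therefore has mean at most $d^r\tau^{-(r-t'+1)_+}$.

For $r<3d/2$ we have $r-2(r-t'+1)_+\ge r/5$, and there are at most $(3d)^r$ sets $O$ of size $r$. The sum in (d), restricted to the above event, thus has mean at most
$$\sum_{r\ge1}(Cd^5\eta^{1/5})^r=O(d^{-4}).$$
Markov's inequality concludes.

**Step 2: First Moment.** Put $G=A_TU_S$, so that
$$\Lambda_{S,T}=\mathcal N(Gg+\tau\xi;\,0,\,GG^\top+\tau^2I)/\varphi(z_T).$$
Let $X$ be the squared distance of $\xi$ from the range of $G$. It is $\chi^2_{m-t}$ and independent of $(A_T,g)$. When (c) holds and $|v|,|\xi|\le d$, the singular values of $G$ lie in $[c_0,3]$, and
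$$\log W_{S,T}=Y-\tfrac12(X-\mathbb EX)+o(1),$$
$$Y=m\log\eta-2\bar t-(m-t)\log\tau-\tfrac12\log\det G^\top G+\tfrac12\big(|A_Tv|^2-|g|^2-m+t\big).$$

The determinant is a product of independent variables $\chi^2_{m-i}/d$, $0\le i<t$. Also, $|A_Tv|^2$ equals $|v_S|^2+|g|^2$ times a $\chi^2_m/d$ variable independent of $g$. Since $(S,T)$ is a candidate, we obtain, with errors measured in $L^1$,
$$Y=(m-2t)\log(1/\eta)+\Psi(m,t)+O(\sqrt d)=-\log\pi(S)+O(\sqrt d).$$

Thus $|Y+\log\pi(S)|\le C\sqrt d$ with probability at least $1/2$. The density of $X$ is at least $c/\sqrt d$ within any fixed multiple of $\sqrt d$ of its mean. Hence $\log\pi(S)+Y-\frac12(X-\mathbb EX)$ lies in $[\log u+1,\log u+2]$ with probability at least $c/\sqrt d$. By Step 1, the candidate is a solution with $\tilde{\mathbb P}$-probability at least $c/\sqrt d$.

Under (a), $1/\Lambda_{S,T}\ge\eta^m(1-\eta)^{M-m}\pi(S)/(e^3u)$. Moreover $\binom Mm\eta^m(1-\eta)^{M-m}\ge c/\sqrt d$, since $|m-M\eta|\le3\sqrt d$. Undoing the tilt and summing over $T$, $m$ and $S$ gives
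$$\mathbb EN_0\ge\frac{c}{u\sqrt d\,\log d}.\tag{2}$$

**Step 3: Second Moment.** For each solution, choose a vector $v$ in (b), measurably in the pairs indexed by $T$. Call the solution *clean* if $|z_l-a_l^\top v|>d^2\tau$ for all $l\notin T$. Conditionally on those pairs, this fails with probability at most $Md^2\tau\le d^{-40}$. The number $N$ of clean solutions therefore has $\mathbb EN\ge(1-d^{-40})\mathbb EN_0$. We split pairs of clean solutions by their overlap $O=T\cap T'$.

If $O=\emptyset$, independence bounds the contribution to $\mathbb EN^2$ by $(\mathbb EN_0)^2$.

If $|O|\ge3d/2$, conditions (b) and (c) give $|v-v'|\le Cd^{3/2}\tau$. An element of $T'\setminus T$ would contradict the cleanliness of $(S,T)$, and an element of $S'\setminus S$ would contradict (b). By symmetry the two solutions coincide, so these pairs contribute at most $\mathbb EN_0$.

If $1\le|O|<3d/2$, bound the indicator that $(S',T')$ is a solution by $\pi(S')W_{S',T'}/u$. Given the pairs indexed by $T$, the mean of $\Lambda_{S',T'}$ is $\Lambda_{S',O}$. Summing over $T'\setminus T$ gives at most $\pi(S')\eta^{|O|}\Lambda_{S',O}/u$. By (d), these pairs also contribute at most $\mathbb EN_0$.

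Hence $\mathbb EN^2\le(\mathbb EN_0)^2+2\mathbb EN_0$. The Cauchy–Schwarz inequality and (2) yield
$$\mathbb P(Z<u\mid y)\le\mathbb P(N=0\mid y)\le Cu\sqrt d\log d+2d^{-40}.$$

**Step 4: Integration and Choice of the Code.** Integrate this bound over $-\log u\in[0,3\log d]$. For smaller $u$ and for the excluded $y$, use (1). This gives
$$\mathbb E_A\mathcal D(\theta)\le\log(\sqrt d\log d)+C+4d\cdot O(d^{-2})\le\tfrac12\log J+2\log\log J+C.$$
Since $\mathcal D\ge0$ and $\mathbb P(\|A\|^2>dM)\le1/d$, some $A$ with $\|A\|^2\le dM$ satisfies this bound with $C+1$ in place of $C$.

The quadratic form of the fitted covariance at $(b,b')$ is
$$|B^\top b+A^\top b'|^2+\tau^2|b'|^2\ge\frac{c\,\tau^2}{1+\|A\|^2}\,(|b|^2+|b'|^2).$$
Its eigenvalues are thus at least $cd^{-247}\ge J^{-250}$. The rates are admissible and $d^{50}\le J^{250}$. □

### A.3 Proof of Part (ii)

Split $[J]$ into intervals with lengths in $[b,2b]$, for a large constant $b$. Apply part (i) to each interval, with its own $(2b)^{250}$ noise features, and take the product of the fitted laws.

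The gap is the sum of the gaps of the intervals, plus the Kullback–Leibler divergence from the law of $y$ to the product of its marginals on the intervals. By data processing, this divergence is at most
$$\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu,\Sigma')\big)\le C\|\Sigma-\Sigma'\|_F^2\le CJ/b,$$
where $\Sigma'$ is the block-diagonal part of $\Sigma$. Hence $\mathcal D(\theta)\le CJ(\log b)/b\le\beta J$ for large $b$. □

## B Auxiliary Lemmas for the Lower Bounds

In this appendix, $P$ is one true cluster law on $\mathbb R^{J+M}$, with density $p$, rates $\gamma^\star$ and support $\mathcal A$. The cluster law $Q$, with parameter $(\gamma,\mu,\Sigma)$, is arbitrary. Statements refer to arbitrary sequences with $J\to\infty$ and $\kappa$ fixed, so they hold uniformly.

**Definition B.1 (Match).** *A $g$-match is a law $R$ of $(y,S)$ such that $R\le e^gQ$ and whose $y$-marginal satisfies $R_y\le\kappa P$. It is hard if $S$ is a function of $y$ under $R$.*

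We extend $R$ by drawing $x$ from $Q(\cdot\mid y,S)$, which preserves $R\le e^gQ$. When $g=o(J)$, events of $Q$-probability $e^{-cJ}$ therefore have $R$-probability $o(1)$. For a hard match, the density of $R_y$ is at most $e^gq(y,S(y))$, so
$$\mathbb E_R\big[q(y)/q(y,S)\big]\le e^g.\tag{3}$$
Let $m_j$ and $\sigma_j^2$ be the mean and variance of $x_j$ under $Q(\cdot\mid y,S)$. The variance depends only on $S$ and decreases as $S$ grows.

### B.1 Activation Rates and Tails

**Lemma B.2 (Rates).** *If an $o(J)$-match exists, then $\sum_{j\in\mathcal A}|\gamma_j-\gamma_j^\star|=o(J)$.*

*Proof.* Marginalizing preserves matches, so assume $M=0$. We condition on a few coordinates, as in the pinning method of Montanari (2008). For $H\subset[J]$, let $\nu$ be the law of $y_{H^c}$ given $(y_H,S\cap H)$ under $R$. In this proof, $\nu_j$ and $P_j$ denote one-dimensional marginals.

**Step 1: The Conditional Marginals Are Close to the True Ones.** If a Gaussian vector has covariance $\Sigma^\star\preceq\kappa^2\operatorname{diag}\Sigma^\star$, then $\mathbb E\prod_jf_j(x_j)\le\prod_j\|f_j(x_j)\|_{\kappa^2}$ for $f_j\ge0$ (Chen et al., 2015, Theorem 1). By conditional independence and Jensen's inequality, the same holds for $y$ under $P$. Taking $f_j=(d\nu_j/dP_j)^{1/\kappa^2}$ in the variational formula for relative entropy gives
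$$\sum_{j\notin H}\mathrm{KL}(\nu_j\|P_j)\le\kappa^2\,\mathrm{KL}(\nu\|P_{H^c}).$$
Next,
$$\mathbb E\,\mathrm{KL}(\nu\|P_{H^c})\le|H|\log2+\mathrm{KL}(R_y\|P_H\otimes P_{H^c})\le|H|\log2+\log\kappa+\kappa\big(I_P(y_H;y_{H^c})+1\big).$$
The last step uses $R_y\le\kappa P$ and the fact that the negative part of a log-likelihood ratio has mean at most 1. The mutual information is at most that of the Gaussian parents, hence at most $|H|\log\kappa$. So $\sum_{j\notin H}\mathbb E\,\mathrm{KL}(\nu_j\|P_j)\le C(|H|+1)$.

**Step 2: They Are Also Close to the Fitted Ones.** Let $r=\lceil\sqrt{J(g+1)}\rceil=o(J)$. Apply the chain rule to $\mathrm{KL}(R\|Q)\le g$ along $r$ random distinct coordinates. It yields a set $H$ with $|H|<r$ such that $\mathbb E\,\mathrm{KL}\big(\nu_j\|Q(y_j\in\cdot\mid y_H,S\cap H)\big)$ has average at most $g/r=o(1)$ over $j\notin H$.

This conditional law under $Q$ has the form $(1-\gamma_j)\mathcal N(0,1)+\gamma_j\mathcal N(m,\sigma^2)$. By Pinsker's inequality and Step 1, the average over $j\in\mathcal A$ of
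$$\inf_{m,\sigma}\ \mathrm{TV}\big(P_j,\ (1-\gamma_j)\mathcal N(0,1)+\gamma_j\mathcal N(m,\sigma^2)\big)$$
tends to zero.

**Step 3: Univariate Identifiability.** It suffices to show that if this distance tends to zero along a sequence, then $\gamma_j-\gamma_j^\star\to0$. Pass to a subsequence on which $\gamma_j$ and the true parameters converge. By Assumption 2.1, the limit of $P_j$ has two distinct components with positive weights.

If $(m,\sigma)$ leaves every compact subset of $\mathbb R\times(0,\infty)$, then $\mathcal N(m,\sigma^2)$ becomes singular to $P_j$. This forces $\gamma_j\to0$ and $P_j\to\mathcal N(0,1)$, which is impossible. Otherwise $(m,\sigma)$ converges along a subsequence, and identifiability of finite Gaussian mixtures (Yakowitz and Spragins, 1968) equates the limiting rates. □

**Lemma B.3 (Tails).** *Fix $\rho,L>0$ and let $\mathcal I=\{j\le J:\gamma_j\ge\rho\}$. Under an $o(J)$-match,*
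$$\mathbb E_R\,\#\{j\in\mathcal I:\max(|x_j|,|y_j|,|m_j|,\sigma_j)>L\}\le\big(C\rho^{-1}e^{-cL^2}+o(1)\big)J.$$

*Proof.* Let $N_x$ and $N_y$ count the $j\in\mathcal I$ with $|x_j|>L$ and $|y_j|>L$. From $R_y\le\kappa P$ we get $\mathbb E_RN_y\le Ce^{-cL^2}J$. For every $\beta>0$, Chernoff's bound given $x$ shows that
$$Q(N_x\ge\beta J,\ N_y<\rho N_x/2)\le e^{-\rho\beta J/8}.$$
Hence $\mathbb E_RN_x\le(2/\rho)\mathbb E_RN_y+o(J)$. Finally, if $\max(|m_j|,\sigma_j)>L$, then $|x_j|>L$ with conditional probability at least $1/4$. □

### B.2 The Linear Bound

**Lemma B.4 (Few Noise Features).** *If $M=O(J)$, there is no sequence of hard $o(J)$-matches.*

*Proof.* Suppose there is one. After increasing $\kappa$, we may count the noise features among the $J$ features, so $M=0$. Replacing $\gamma_j$ by $\gamma_j^\star$ on $\mathcal A$ increases $g$ by at most $\kappa\sum_{\mathcal A}|\gamma_j-\gamma_j^\star|$, which is $o(J)$ by Lemma B.2. We make this replacement, so that $\gamma_j\ge\gamma_j^\star$ for all $j$. Put
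$$\rho=1/(24\kappa^2),\qquad\lambda=1/(48\kappa),\qquad\mathcal I=\{j:\gamma_j\ge\rho\}\supseteq\mathcal A.$$

**Step 1: Reading Quadratic Forms of the Parent from the Observation.** Let $\Pi$ be an orthogonal projection in $\mathbb R^{\mathcal I}$. Define
$$\tilde y_j=\frac{y_j}{\gamma_j},\qquad\psi_j=\frac{(1-\gamma_j)(y_j^2+\gamma_j)}{\gamma_j^2},\qquad F_\Pi(y)=|\Pi(\tilde y-\mu)|^2-\sum_j\Pi_{jj}\psi_j.$$
Given the parent $x$, the errors $e_j=\tilde y_j-x_j$ are independent and centered, and $\mathbb E\psi_j=\mathbb Ee_j^2$. With $a=|\Pi(x-\mu)|$,
$$F_\Pi-a^2=2\langle\Pi(x-\mu),e\rangle+\big(|\Pi e|^2-\mathbb E|\Pi e|^2\big)-\sum_j\Pi_{jj}(\psi_j-\mathbb E\psi_j).$$

Suppose that $|x_j|\le L$ whenever $\Pi_{jj}\neq0$, with $L\ge1$. The relevant $e_j$ then have sub-Gaussian norm at most $CL$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the middle term exceeds $s$ in absolute value with probability at most $2\exp(-c\min\{s^2/(L^4J),s/L^2\})$. Hoeffding's and Bernstein's inequalities handle the other two terms. Thus, except with conditional probability $Ce^{-cJ/L^4}$,
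$$|F_\Pi-a^2|\le\frac{a^2}2+\frac{\rho J}{64\kappa}.\tag{4}$$

**Step 2: $\Sigma_{\mathcal I\mathcal I}$ Has Fewer than $\rho J$ Eigenvalues below $\lambda$.** Otherwise, let $V$ be spanned by $r=\lceil\rho J\rceil$ corresponding eigenvectors. For $E\subseteq\mathcal I$ with $|E|\le J/L^5$, let $\Pi_E$ project onto the vectors of $V$ that vanish on $E$. For large $L$, its rank is at least $r/2$. The number of such sets is at most $\exp(CJL^{-5}\log L)$. We fix $L$ so large that a union bound over $E$ preserves all exponential estimates used here, including (4).

Under $Q$, outside an exponentially small event, the projection of $x-\mu$ on $V$ has squared norm at most $2\lambda r$. Hence $|\Pi_E(x-\mu)|^2\le2\lambda r$ for all $E$.

Under $P$, the vector $y_{\mathcal I}$ can also be generated with the rates $\gamma_j$, from a different parent $x'$. To form $x'$, keep each true parent coordinate with probability $\gamma_j^\star/\gamma_j$, and otherwise replace it by an independent standard Gaussian. Given these choices, $x'$ is Gaussian with covariance at least $I/\kappa$. By Anderson's inequality and the lower tail of $\chi^2$, outside an exponentially small event, $|\Pi_E(x'-\mu)|^2\ge r/(4\kappa)$ for all $E$. Estimate (4) applies to $x'$ as well.

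Extend $R$ by drawing $x'$ from $P(\cdot\mid y)$. The exceptional events above have $R$-probability $o(1)$. Take $E=\{j\in\mathcal I:\max(|x_j|,|x'_j|)>L\}$. By Lemma B.3 and the Gaussian tails of $x'$, $|E|\le J/L^5$ with probability at least $1/2$ when $L$ is large. Applying (4) to both parents gives
$$\frac r{8\kappa}-\frac r{64\kappa}\le F_{\Pi_E}(y)\le\frac r{16\kappa}+\frac r{64\kappa},$$
a contradiction.

**Step 3: Exponentially Many Competing Profiles.** Let $U$ be the set of $j\in\mathcal A\setminus S$ with $|y_j|,|m_j|,\sigma_j\le L$. Outside an event of $Q$-probability $e^{-cJ}$, we have $|\mathcal A\setminus S|\ge J/(2\kappa^2)$ and $|S\setminus\mathcal I|\le2\rho J$. By Lemma B.3, for large $L$, with $R$-probability at least $1/2$ we have in addition $|U|\ge J/(4\kappa^2)=6\rho J$. Fix such an outcome and let $\Omega=\operatorname{Cov}_Q(x_U\mid x_S)$.

By Step 2, there is an independent Gaussian vector $\zeta$, of rank less than $\rho J$, such that $\tilde x=x_{\mathcal I}+\zeta$ has covariance at least $\lambda I$. Then $\operatorname{Cov}(\tilde x_U\mid\tilde x_{S\cap\mathcal I})\succeq\lambda I$. Conditioning further on $\zeta$ and $x_{S\setminus\mathcal I}$ subtracts a matrix of rank at most $3\rho J$ and gives $\Omega$. Hence $\Omega\succeq\lambda\Pi$ for a projection $\Pi$ of rank $r\ge|U|/2$.

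The restricted invertibility theorem (Spielman and Srivastava, 2012, Theorem 2) gives, for any projection of rank $r$ in $\mathbb R^U$, a set $U'$ of size at least $\lfloor r/4\rfloor$ with $\Pi_{U'U'}\succeq\frac r{4|U|}I$. Thus $\Omega_{U'U'}\succeq\lambda I/8$ and $|U'|\ge cJ$. For $T\subseteq U'$, Hadamard's inequality gives $\det\Omega_{TT}\le L^{2|T|}$, so
$$\frac{q(y,S\cup T)}{q(y,S)}=\frac{\mathcal N(y_T;m_T,\Omega_{TT})}{\varphi(y_T)}\prod_{j\in T}\frac{\gamma_j}{1-\gamma_j}\ \ge\ b^{|T|},\qquad b=\frac{e^{-16L^2/\lambda}}{\kappa L}.\tag{5}$$
Summing over $T$ gives $q(y)/q(y,S)\ge(1+b)^{cJ}$, which contradicts (3). □

### B.3 The Logarithmic Bound

**Lemma B.5 (Any Number of Noise Features).** *For large $J$ and any $M$, a hard $g$-match has $g\ge\frac12\log J-\log\log J-C$.*

*Proof.* Assume $g\le\frac12\log J$. We adapt the chain argument of Lubell (1966). By Lemma B.2, the set $\mathcal A'$ of $j\in\mathcal A$ with $\gamma_j\in[\frac1{2\kappa},1-\frac1{2\kappa}]$ has at least $J/(2\kappa)$ elements.

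**Step 1: Inactive Parents Are Almost Determined.** Suppose $j\in\mathcal A'\setminus S$ has $|y_j|,|m_j|\le L$ and $1/L\le\sigma_j\le L$. The identity in (5), with $T=\{j\}$, bounds $q(y,S\cup\{j\})/q(y,S)$ below by a positive constant depending on $(\kappa,L)$. By (3), the expected number of such $j$ is $O(\sqrt J)$. Applying Lemma B.3 and letting $L$ grow, we find that
$$\Phi(S)=\sum_{j\in\mathcal A'\setminus S}\min(1,\sigma_j^{1/2})$$
has $\mathbb E_R\Phi=o(J)$.

Let $\ell=\log(q(y,S)/p(y))$ and $g'=g+\log(10\kappa)$. The event $\{\ell<-g'\}$ forces $dR_y/dP<1/10$, so it has $R$-probability at most $1/10$. The event $\{\ell>g'\}$ forces $q(y)>10\kappa p(y)$, so it too has $R$-probability at most $1/10$. For any fixed $\beta>0$ and large $J$, therefore,
$$R(\mathcal E)\ge0.7,\qquad\mathcal E=\{|\ell|\le g',\ \Phi(S)\le\beta J\}.$$
We now show that $Q(\mathcal E)\le Cg'/\sqrt J$ when $\beta$ is small.

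**Step 2: A Random Chain of Profiles.** Generate $S$ as follows. Put each $j\in\mathcal A'$ in a set $F$ with probability $1/\kappa$, and activate the elements of $F$ by fair coins. Activate each $j\in\mathcal A'\setminus F$ with probability $(\gamma_j-\frac1{2\kappa})/(1-\frac1\kappa)$, and every other coordinate with probability $\gamma_j$. Except with probability $e^{-cJ}$, we have $|F\setminus S|\ge J_1:=J/(8\kappa^2)$.

Condition on $F$ and $S_0=S\setminus F$. Add the elements of $F$ to $S_0$ in uniformly random order, obtaining $S_0\subset S_1\subset\cdots$. Let $y^{(i)}$ be emitted from $(x,w,S_i)$, and let $\ell_i$ be the corresponding value of $\ell$. Given $|S\cap F|=i$, the pair $(y,S)$ has the law of $(y^{(i)},S_i)$. Each value of $i$ has probability at most $|F|^{-1/2}$, so
$$Q(\mathcal E)\le e^{-cJ}+J_1^{-1/2}\ \mathbb E\,\#\{i\le|F|-J_1:(y^{(i)},S_i)\in\mathcal E\}.\tag{6}$$

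**Step 3: The Chain Leaves $\mathcal E$ Quickly.** Let $\mathcal F_i$ be generated by $F$, $w$, $S_0,\dots,S_i$ and $x_{S_i}$. Suppose that $j$ is added next. Let $f$ be the density of $y_j$ under $P$ given that the other coordinates equal those of $y^{(i)}$. Assumption 2.1 gives $\varphi/\kappa\le f\le\sqrt\kappa$. Hence
$$e^{\ell_i-\ell_{i+1}}=\frac{1-\gamma_j}{\gamma_j}\cdot\frac{\varphi(w_j)}{f(w_j)}\cdot\frac{f(x_j)}{\mathcal N(x_j;m_j,\sigma_j^2)}\le\frac{2\kappa^2f(x_j)}{\mathcal N(x_j;m_j,\sigma_j^2)}.$$
Since $x_j$ is conditionally $\mathcal N(m_j,\sigma_j^2)$,
$$\mathbb E\big[e^{(\ell_i-\ell_{i+1})/2}\mid\mathcal F_i,j\big]\le C\int\sqrt{f\,\mathcal N(\cdot\,;m_j,\sigma_j^2)}\le C\min\big(1,\sigma_j(S_i)^{1/2}\big).$$

Let $i_0$ be the first index counted in (6); it is a stopping time. At all later steps, the last bound is at most $b_j=C\min(1,\sigma_j(S_{i_0})^{1/2})$. The mean of $b_j$ over $F\setminus S_{i_0}$ is at most $C\beta J/J_1\le1/2$ for small $\beta$.

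By Maclaurin's inequality, the expected product of $r$ nonnegative numbers sampled without replacement is at most the $r$-th power of their mean. Therefore
$$\mathbb E\big[e^{(\ell_{i_0}-\ell_{i_0+r})/2}\mid\mathcal F_{i_0}\big]\le2^{-r},\qquad\mathbb P(\ell_{i_0+r}\le g'\mid\mathcal F_{i_0})\le e^{g'}2^{-r}.$$
The expected count in (6) is thus at most $\sum_{r\ge0}\min(1,e^{g'}2^{-r})\le Cg'$. We conclude that $0.7\le e^gQ(\mathcal E)\le Ce^g\log J/\sqrt J$. □

## C Proofs of Propositions 3.2 and 4.1

### C.1 From a Small Gap to a Hard Match

For $t>0$, put $\mathcal B_t(\theta)=\{h_\theta\ge e^{-t}p^\star\}$ and $f_{\theta,t}=\max\{\log(h_\theta/p^\star),-t\}$. Since $\mathbb E(h_\theta/p^\star)\le1$, the positive part of $f_{\theta,t}$ has mean at most 1. Hence
$$\mathcal D(\theta)\ge-\mathbb Ef_{\theta,t}\ge t\,\big(1-P^\star(\mathcal B_t)\big)-1.\tag{7}$$

Suppose that $P_k(\mathcal B_t)\ge a>0$. We have $p^\star\ge p_k/\kappa$ and $K\le\kappa$. So for some fitted cluster $l$, the event
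$$\{\max_Sq_l(y,S)\ge e^{-t}p_k(y)/\kappa\}$$
has $P_k$-probability at least $a/\kappa$. Condition $P_k$ on this event and let $S$ be a maximizing profile. This gives a hard $(t+\log(\kappa^2/a))$-match of $P_k$ and $Q_l$, with $\kappa/a$ in place of $\kappa$. Assumption 2.1 remains true for this larger constant, so Appendix B applies.

### C.2 Proof of Proposition 3.2

If $P^\star(\mathcal B_t)\ge a$, then $P_k(\mathcal B_t)\ge a$ for some $k$.

For (i), Lemma B.4 therefore gives $\beta'>0$ such that $P^\star(\mathcal B_{\beta'J})<1/2$ for all large $J$, all $M\le J/\alpha$ and all $\theta$. By (7), $\mathcal D(\theta)\ge\beta'J/2-1$.

For (ii), fix $a\in(0,1/2)$ and take $t=(\frac12-a)\log J$. Lemma B.5 gives $P^\star(\mathcal B_t)<a$ for large $J$. By (7), $\mathcal D(\theta)\ge(1-a)t-1$, and $a$ is arbitrary. □

### C.3 Proof of Proposition 4.1

Let $\beta>0$ be small, depending on $(\kappa,\alpha)$. For $C_\alpha$ large, Proposition 3.1 gives, in either regime, $\theta^\circ\in\Theta(\delta,\epsilon)$ with $\mathcal D(\theta^\circ)\le\beta J$. Put $t=4\kappa(\beta J+1)$.

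**Step 1: Passage to the Population.** The functions $h_\theta$, $\theta\in\Theta(\delta,\epsilon)$, are uniformly bounded and uniformly Lipschitz, because every component has covariance at least $\min(\delta,1)I$. The functions $f_{\theta,t}$ are therefore equicontinuous on compact sets. They have an integrable envelope, namely a constant plus $|\log p^\star|$. By truncation and the Arzelà–Ascoli theorem, they obey a uniform strong law of large numbers.

Now $\mathcal G_n(\hat\theta_n)\ge\mathcal G_n(\theta^\circ)-o(n)$, the penalty is $o(n)$, and $f_{\theta,t}\ge\log(h_\theta/p^\star)$. Hence, almost surely,
$$\liminf_n\int f_{\hat\theta_n,t}\,dP^\star\ge-\beta J.$$
By (7), for all large $n$ we have $P^\star(\mathcal B_t(\hat\theta_n))\ge1-1/(2\kappa)$, and so $P_k(\mathcal B_t(\hat\theta_n))\ge1/2$ for every $k$.

**Step 2: Conclusion.** By Section C.1, every true cluster has a hard $(4\kappa\beta J+C)$-match with some fitted cluster. For small $\beta$ and large $J$, Lemma B.2 gives (ii).

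Suppose that $\hat\theta_n$ selects at most $J/\alpha$ noise features. Each unselected noise feature contributes the same factor $\varphi$ to $h_{\hat\theta_n}$ and to $p^\star$, so deleting it leaves their ratio unchanged. Section C.1 then yields a hard $(4\kappa\beta J+C)$-match with $M\le J/\alpha$. For small $\beta$ and large $J$, this contradicts Lemma B.4, which proves (i). □
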